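# A Short Convergence Proof for Communication-Efficient Vertical Federated Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-VFAL trains a vertically partitioned model against adversarial inputs, and saves communication through lazy propagation, zeroth-order gradients and compressed embeddings. Its main theorem bounds the average squared gradient of the robust loss by five explicit terms. We give an elementary proof of that inequality, with the same constants, for every lazy schedule, that is, for $N\ge2$ local steps per exchange. The proof needs no analysis of the adversary's iterations, because the error allowed by the theorem already covers every admissible perturbation. The statement as printed omits conditions without which it is false. We supply them and show by counterexamples that none can be deleted. A short contraction argument gives a corrected bound for all $N\ge1$.

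## 1 Introduction

In **Vertical Federated Learning (VFL)**, clients holding different features of the same samples send embeddings to a server, which completes the prediction. Adversarial Training (AT) [Madry *et al.*, 2017] is expensive in this setting, since every ascent step of the adversary requires an exchange of messages. CE-VFAL [Man *et al.*, n.d.] combines three remedies. It reuses each backpropagated vector for $N$ local steps, as in YOPO [Zhang *et al.*, 2019] and DecVFAL [Man *et al.*, 2025]. It applies Zeroth Order Optimization (ZOO) to the backward message [Wang *et al.*, 2023]. It also compresses the forward message [Castiglia *et al.*, 2022].

**Earlier analyses.** Convergence of AT with a strongly concave inner problem was established by Sinha *et al.* [2018] and Wang *et al.* [2019]. The closest predecessor of the CE-VFAL theorem is due to Seidman *et al.* [2020], who treat YOPO with exact messages. They use costate recursions, a discrete Grönwall inequality and the inexact-oracle theorem of Devolder *et al.* [2013] to obtain an error function $\pi(M,N)$ for $M$ rounds of $N$ steps. The same function appears in Theorem 1 of Man *et al.* [n.d.]. As outlined there, its proof passes to a Hamiltonian system, carries the ZOO and compression errors through the adversary's updates, and combines analyses of three nested loops.

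**Observation.** Suppose that the loss is $z$-strongly concave in the perturbation and that its gradient has norm at most $B$. Then *every* admissible perturbation lies within $B/z$ of the optimal one. For $N\ge2$, the chain rule gives $\pi(M,N)\ge4B^2$. These two facts replace the analysis of both inner loops. What remains is one descent step with a biased gradient, which we handle in the standard way [Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020].

**Scope.** The main text of Man *et al.* [n.d.] summarizes the assumptions and defers their formal statement and the full proof to an appendix, which was not available to us. We formalize that summary following Seidman *et al.* [2020] and Castiglia *et al.* [2022]. So formalized, the theorem cannot be proved verbatim. For instance, it permits arbitrarily large parameter steps, and for $N=1$ it promises progress however small the adversary's step is. All our added conditions are identified in Remark 1.

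**Contributions.**

1. We prove the CE-VFAL inequality, with its original constants, for all $M\ge1$ and $N\ge2$. We use no Hamiltonian, Grönwall inequality, smoothed objective or inexact-oracle theorem, and no cited result is used as a step.
2. We prove a corrected inequality for all $N\ge1$.
3. We give counterexamples for the added conditions and for the corrections.

## 2 Preliminaries

Norms are Euclidean or operator norms, and all maps defining the model are $C^2$. For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Vertical Federated Learning.** There are $C$ clients with joint parameter $\theta$ and a server with parameter $\psi$. Put $\Theta=(\psi,\theta)$. The client networks have depth $t\ge1$, and $f_j(\cdot,\theta)$ denotes their $j$-th layers placed side by side. The server's loss on sample $i$ is $S_i(\psi,h)$, where $h\in\mathbb R^d$ is the stacked embedding.

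**Adversarial Training.** The input $x_i$ is perturbed by $\eta\in\mathcal X$. The set $\mathcal X$ is compact and convex with nonempty interior, for example a norm ball. We write $\Pi$ for the projection onto $\mathcal X$ and $D(\mathcal X)$ for its squared diameter.

**Definition 1. *Robust Loss.*** Let $h_i(\eta,\theta)=f_{t-1}\circ\dots\circ f_0(x_i+\eta)$ and

$$\mathcal A_i(\eta,\Theta)=S_i(\psi,h_i(\eta,\theta)),\qquad \mathcal R(\Theta)=\mathbb E_i\max_{\eta\in\mathcal X}\mathcal A_i(\eta,\Theta),$$

where $i$ is uniform on the finite sample set. The maximizer is denoted by $\eta_i^*$. As in the loss and the slack variable of Man *et al.* [n.d., Eqs. (1), (5)], we include no layerwise regularizers.

## 3 Methodology

We bound the error of each mechanism in turn, omitting the index $i$ when it is fixed.

**Assumptions.** The following hold uniformly in the sample and the parameters.

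1. The maps $f_j(\cdot,\theta)$ and $S(\psi,\cdot)$ and their Jacobians are $K$-Lipschitz, where $K\ge1$. The gradient $\nabla_\Theta\mathcal A$ is $L_0$-Lipschitz in $\Theta$. The gradients $\nabla_\psi\mathcal A$, $\nabla_\theta\mathcal A$, $\nabla_\eta\mathcal A$ are Lipschitz in $\eta\in\mathcal X$, with constants $L_{\psi\eta}$, $L_{\theta\eta}$, $L_{\eta\eta}$.
2. The variances over $i$ of $\nabla_\psi\mathcal A_i(\eta_i^*,\Theta)$ and $\nabla_\theta\mathcal A_i(\eta_i^*,\Theta)$ are at most $\sigma_\psi^2$ and $\bar\sigma_\theta^2$.
3. The gradients $\nabla_\psi S$ and $\nabla_hS$ are Lipschitz in $h$, with constants $H_\psi$ and $H_\theta$.
4. $\|\partial_\theta h\|\le Q_\theta$.
5. $\mathcal A(\cdot,\Theta)$ is $z$-strongly concave on $\mathcal X$. In particular, $0<z\le L_{\eta\eta}$.

The first lemma is a form of Lemma 1 of Sinha *et al.* [2018]. We include a direct proof.

**Lemma 1. *Bound the Robust Loss.*** *We have $\nabla\mathcal R(\Theta)=\mathbb E_i\nabla_\Theta\mathcal A_i(\eta_i^*,\Theta)$, and there is a constant $L$ such that, for all $\Theta$ and $\Delta$,*

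$$\mathcal R(\Theta+\Delta)\le\mathcal R(\Theta)+\langle\nabla\mathcal R(\Theta),\Delta\rangle+\tfrac L2\|\Delta\|^2.\tag{1}$$

*Proof.* Let $c^2=L_{\psi\eta}^2+L_{\theta\eta}^2$ and $r=\|\eta-\eta^*\|$, where $\eta^*$ is the maximizer at $\Theta$. By Assumptions 1 and 5,

$$\begin{aligned}\mathcal A(\eta,\Theta+\Delta)-\mathcal A(\eta^*,\Theta)-\langle\nabla_\Theta\mathcal A(\eta^*,\Theta),\Delta\rangle
&\le-\tfrac z2r^2+cr\|\Delta\|+\tfrac{L_0}2\|\Delta\|^2\\&\le\tfrac12(L_0+c^2/z)\|\Delta\|^2.\end{aligned}$$

At $\eta=\eta^*$, the left side is at least $-L_0\|\Delta\|^2/2$. Maximizing over $\eta$ and averaging over $i$ gives both claims. ∎

From now on, $L$ is any positive constant satisfying (1).

### 3.1 ZOO for Backpropagation

The server receives an embedding $\hat h$. With fresh independent directions $u_1,\dots,u_q$, uniform on the unit sphere, the clients obtain

$$v=\frac d{q\mu}\sum_{j=1}^q\delta^ju_j,\qquad\delta^j=S(\psi,\hat h+\mu u_j)-S(\psi,\hat h).\tag{2}$$

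The following estimate is standard; compare Gao *et al.* [2018].

**Lemma 2. *Bound the Estimated Gradient.*** *We can write $v=\nabla_hS(\psi,\hat h)+r+\zeta$, where $\|r\|\le H_\theta\mu d/2$. Conditionally on everything preceding the directions, $\zeta$ has mean zero and second moment at most $s^2:=(d-1)K^2/q$.*

*Proof.* Let $a=\nabla_hS(\psi,\hat h)$. Since $|\delta^j-\mu\langle a,u_j\rangle|\le H_\theta\mu^2/2$, the vector $v$ is within $H_\theta\mu d/2$ of the average of the vectors $d\langle a,u_j\rangle u_j$. Since $\mathbb E\,uu^\top=I/d$, each of these has mean $a$ and variance $(d-1)\|a\|^2$. ∎

Man *et al.* analyze spherical directions, but describe their algorithm with Gaussian directions and without the factor $d$ in (2). The lemma also holds for that version when $d\ge4$, with $s^2=d(d+2)K^2/q$. Indeed, integration by parts gives $\mathbb Ev=\mathbb E\nabla_hS(\psi,\hat h+\mu u)$, so the bias is at most $H_\theta\mu\sqrt d$. The variance bound follows from $|\delta^j|\le K\mu\|u_j\|$.

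### 3.2 Compression for Forward Propagation

**Definition 2. *Compression Error.*** The number $\mathcal E$ bounds each client's mean squared compression error at every exchange. Thus $\mathbb E\|\hat h-h\|^2\le C\mathcal E$.

Assumption 3 immediately gives

$$\|\nabla_\psi S(\psi,\hat h)-\nabla_\psi S(\psi,h)\|_{\rm rms}\le H_\psi\sqrt{C\mathcal E},\qquad
\|\nabla_hS(\psi,\hat h)-\nabla_hS(\psi,h)\|_{\rm rms}\le H_\theta\sqrt{C\mathcal E}.\tag{3}$$

### 3.3 Lazy Propagation

The CE-VFAL theorem uses the constants

$$G=K^{t+2}\big(K^t+t(t-1)K^{2t-2}+tK^{2t}\big),$$

$$\pi(M,N)=\frac{2G^2}{L_{\eta\eta}}(N-1)^2\Big(\frac2z+\frac1{2L_{\eta\eta}}\Big)+D(\mathcal X)L_{\eta\eta}^2\Big(1-\frac z{L_{\eta\eta}}\Big)^{MN+1}.$$

Put $B=K^{t+1}$, and let $J_j$ be the Jacobian of $f_j$ along the forward pass. Then

$$\nabla_\eta\mathcal A=J_0^\top J_1^\top\cdots J_{t-1}^\top\nabla_hS.\tag{4}$$

Factor number $j=0,\dots,t$ has norm at most $K$ and is $K^{j+1}$-Lipschitz in $\eta$. Hence the product has norm at most $B$. Replacing $\eta$ by $\eta'$ in any subset of the factors changes the product by at most

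$$K^t\sum_{j=0}^tK^{j+1}\,\|\eta-\eta'\|\le(K^{t+1}+tK^{2t+1})\|\eta-\eta'\|\le\frac GB\|\eta-\eta'\|.\tag{5}$$

In particular, **$L_{\eta\eta}\le G/B$ holds automatically if $L_{\eta\eta}$ is the least Lipschitz constant.**

**Lemma 3. *Bound Every Perturbation.*** *Every $\eta\in\mathcal X$ satisfies $z\|\eta-\eta^*\|\le B$. If $N\ge2$ and $L_{\eta\eta}\le G/B$, then $\pi(M,N)\ge4B^2$.*

*Proof.* Strong concavity and the optimality condition $\langle\nabla_\eta\mathcal A(\eta^*),\eta^*-\eta\rangle\ge0$ give

$$z\|\eta-\eta^*\|^2\le\langle\nabla_\eta\mathcal A(\eta)-\nabla_\eta\mathcal A(\eta^*),\eta^*-\eta\rangle\le B\|\eta-\eta^*\|.$$

For the second claim, $\pi(M,N)\ge4G^2/(zL_{\eta\eta})\ge4G^2/L_{\eta\eta}^2\ge4B^2$. ∎

This is all that the original inequality requires. The next lemma serves only for the corrected bound.

**Delayed gradient.** Round $m=1,\dots,M$ starts with an exchange at $\eta^{m,0}\in\mathcal X$. The clients form $p^m=J_1^\top\cdots J_{t-1}^\top v$ at that point and take the steps

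$$\eta^{m,n+1}=\Pi\big(\eta^{m,n}+\alpha_xJ_0(\eta^{m,n})^\top p^m\big),\qquad 0\le n<N.\tag{6}$$

The next round starts at $\eta^{m+1,0}=\eta^{m,N}$. Define

$$\nu=K^t\big(H_\theta\sqrt{C\mathcal E}+H_\theta\mu d/2+s\big),\qquad
\tilde\pi=z^2D(\mathcal X)(1-\alpha_xz)^{2MN}+4G^2\alpha_x^2(N-1)^2+\nu^2.$$

We use the familiar perturbed-contraction argument; see, for example, Schmidt *et al.* [2011].

**Lemma 4. *Bound the Last Iterate.*** *If $M,N\ge1$ and $0<\alpha_x\le1/L_{\eta\eta}$, then $z^2\,\mathbb E\|\eta^{M,N}-\eta^*\|^2\le3\tilde\pi$.*

*Proof.* If $\nu\ge B$, apply Lemma 3. Suppose that $\nu<B$.

By Lemma 2 and (3), the direction in (6) is within $\nu$, in rms, of the product (4) with its first factor evaluated at $\eta^{m,n}$ and the others at $\eta^{m,0}$. Its rms norm is therefore at most $2B$. Hence $\|\eta^{m,n}-\eta^{m,0}\|_{\rm rms}\le2B\alpha_x(N-1)$ for $n<N$. By (5), the direction differs from $\nabla_\eta\mathcal A(\eta^{m,n})$ by at most $e:=\nu+2G\alpha_x(N-1)$ in rms.

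The exact step $\eta\mapsto\Pi(\eta+\alpha_x\nabla_\eta\mathcal A(\eta))$ fixes $\eta^*$. It is $(1-\alpha_xz)$-Lipschitz, since $0\preceq I+\alpha_x\nabla_\eta^2\mathcal A\preceq(1-\alpha_xz)I$ on $\mathcal X$. Each step (6) therefore takes an rms distance $\rho$ from $\eta^*$ to at most $(1-\alpha_xz)\rho+\alpha_xe$. After $MN$ steps,

$$z\|\eta^{M,N}-\eta^*\|_{\rm rms}\le z\sqrt{D(\mathcal X)}\,(1-\alpha_xz)^{MN}+2G\alpha_x(N-1)+\nu.$$

Square and apply Cauchy–Schwarz. ∎

### 3.4 Algorithm

Starting from a fixed $\Theta^0$, iteration $k$ of CE-VFAL-$M$-$N$ proceeds as follows.

1. Draw a fresh sample $i$ and choose $\eta^{1,0}\in\mathcal X$.
2. Run (6) with parameters $\Theta^k$, and set $\hat\eta=\eta^{M,N}$.
3. Compress $h=h_i(\hat\eta,\theta^k)$ to $\hat h$, and obtain $v$ from (2).
4. Set $g_\psi=\nabla_\psi S_i(\psi^k,\hat h)$ and $g_\theta=(\partial_\theta h)^\top v$.
5. Update $\psi^{k+1}=\psi^k-\alpha_\psi g_\psi$ and $\theta^{k+1}=\theta^k-\alpha_\theta g_\theta$.

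## 4 Convergence Analysis

We retain the notation of Man *et al.* Let $\alpha_m>0$ and $\alpha_M$ be the smaller and larger of $\alpha_\psi,\alpha_\theta$, and put

$$L_\star=\max\{L,L_\psi,L_\theta,L_{\psi\eta},L_{\theta\eta}\},\qquad\xi_\psi=1+L_\psi\alpha_M,\qquad\xi_\theta=1+L_\theta\alpha_M.$$

Their block smoothness constants $L_\psi,L_\theta$ may be any nonnegative numbers here. Let $\Lambda=\mathcal R(\Theta^0)-\inf_k\mathbb E\mathcal R(\Theta^k)$, which is at most the expectation of their pathwise gap.

**Theorem 1.** *Let Assumptions 1–5 hold, put $\sigma_\theta^2=\bar\sigma_\theta^2+Q_\theta^2s^2$, and suppose that*

$$2L\alpha_M\le\min\{2,\xi_\psi,\xi_\theta\},\qquad Q_\theta H_\theta\le L_\star.\tag{7}$$

*Let $M\ge1$ and $0<\alpha_x\le1/L_{\eta\eta}$, and consider either case:*

- ***(a) Original bound:*** *$N\ge2$, $L_{\eta\eta}\le G/B$ and $P=\pi(M,N)$.*
- ***(b) Corrected bound:*** *$N\ge1$ and $P=\tilde\pi$.*

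*Write $W=3PL_\star^2(2\xi_\psi+3\xi_\theta)/z^2$. Then, for every $\mathcal K\ge1$,*

$$\frac1{\mathcal K}\sum_{k=0}^{\mathcal K-1}\mathbb E\|\nabla\mathcal R(\Theta^k)\|^2\le\mathcal I_1+\mathcal I_2+E_p+E_c+E_z.\tag{8}$$

*Optimization and variance terms:*

$$\mathcal I_1=\frac{2\Lambda}{\alpha_m\mathcal K},\qquad\mathcal I_2=\frac{2L_\star\alpha_M^2(\sigma_\psi^2+\sigma_\theta^2)}{\alpha_m}.$$

*Zeroth-order term:*

$$E_z=\frac{\alpha_M}{\alpha_m}\cdot\frac{\mu^2d^2}4\big(3\xi_\theta L_\star^2+W\big).$$

*Compression term:*

$$E_c=\frac{\alpha_M}{\alpha_m}\,C\mathcal E\big(2\xi_\psi H_\psi^2+3\xi_\theta Q_\theta^2H_\theta^2+H_\theta^2W\big).$$

*Lazy propagation term:*

$$E_p=\frac{\alpha_M}{\alpha_m}K^2W.$$

In case (a), expanding $W$ gives exactly Eqs. (7)–(12) of Man *et al.* [n.d.].

**Corollary 1.** *In case (b), take $\alpha_\psi=\alpha_\theta\asymp\mathcal K^{-1/2}$, $\mu^2+\mathcal E=O(\mathcal K^{-1/2})$ and $\alpha_x=1/(L_{\eta\eta}\sqrt{MN})$. For a fixed model, the left side of (8) is $O(\mathcal K^{-1/2}+N/M+1/q)$.*

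**Remark 1.** Case (a) makes the following additions to the printed statement.

- *Step size.* The first condition in (7) holds whenever $L\alpha_M\le1/2$. When $L_\psi=L_\theta=L$, it says $L\alpha_M\le1$, which is sharp.
- *Meaning of the constants.* We require $K\ge1$, $Q_\theta H_\theta\le L_\star$ and $L_{\eta\eta}\le G/B$, and we count the variance of the directions in $\sigma_\theta^2$. These conventions exclude no model: $K$ and $L_\theta$ can be increased, and (5) allows $L_{\eta\eta}\le G/B$.
- *The case $N=1$.* Here no propagation is lazy, and the original bound is false. Case (b) replaces it. The quantity $\tilde\pi$ is at most what one obtains from $\pi(M,N)$ by changing the base $1-z/L_{\eta\eta}$ to $1-\alpha_xz$ and adding $\nu^2$.

Assumption 5 is not listed in the printed theorem, but is implicit in its use of $z$.

**Proof of Theorem 1.** Fix $k$. Lemma 3 in case (a), or Lemma 4 in case (b), gives

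$$\mathbb E\|\hat\eta-\eta_i^*\|^2\le\rho^2:=3P/z^2.$$

For $b\in\{\psi,\theta\}$, put $a_b=\nabla_b\mathcal R(\Theta^k)$ and write $g_b=a_b+w_b+e_b$, where

$$w_\psi=\nabla_\psi\mathcal A_i(\eta_i^*,\Theta^k)-a_\psi,\qquad
w_\theta=\nabla_\theta\mathcal A_i(\eta_i^*,\Theta^k)-a_\theta+(\partial_\theta h)^\top\zeta.$$

By Lemmas 1 and 2, $\mathbb E[w_b\mid\Theta^k]=0$. The term containing $\zeta$ is orthogonal in mean square to the sampling error, so $\mathbb E\|w_b\|^2\le\sigma_b^2$.

The remainder $e_\psi$ is the sum of two errors, caused by replacing $\eta_i^*$ with $\hat\eta$ and $h$ with $\hat h$. The remainder $e_\theta$ has a third summand, $(\partial_\theta h)^\top r$, from Lemma 2. Thus (3) and (7) give

$$\begin{aligned}\mathbb E\|e_\psi\|^2&\le2\big(L_\star^2\rho^2+H_\psi^2C\mathcal E\big),\\
\mathbb E\|e_\theta\|^2&\le3\big(L_\star^2\rho^2+Q_\theta^2H_\theta^2C\mathcal E+L_\star^2\mu^2d^2/4\big).\end{aligned}\tag{9}$$

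Since $\nabla\mathcal R$ grows at most linearly, induction on $k$ shows that all expectations below are finite.

Consider one block and drop its subscript. Put $\gamma=L\alpha\le1$ and $\bar e=\mathbb E[e\mid\Theta^k]$. Splitting $g$ into its conditional mean and its fluctuation gives

$$\begin{aligned}
\mathbb E\big[-2\langle a,g\rangle+\gamma\|g\|^2\big]
&=\mathbb E\big[-2\langle a,a+\bar e\rangle+\gamma\|a+\bar e\|^2+\gamma\|w+e-\bar e\|^2\big]\\
&\le\mathbb E\big[-\|a\|^2+\|\bar e\|^2+2\gamma\|w\|^2+2\gamma\|e-\bar e\|^2\big]\\
&\le-\mathbb E\|a\|^2+2\gamma\sigma^2+\xi\,\mathbb E\|e\|^2.
\end{aligned}$$

The last line uses $\max\{1,2\gamma\}\le\xi$ and $\mathbb E\|\bar e\|^2+\mathbb E\|e-\bar e\|^2=\mathbb E\|e\|^2$. Multiply by $\alpha/2$, add the two blocks and apply (1):

$$\mathbb E\mathcal R(\Theta^{k+1})-\mathbb E\mathcal R(\Theta^k)\le-\frac{\alpha_m}2\mathbb E\|\nabla\mathcal R(\Theta^k)\|^2+L\alpha_M^2(\sigma_\psi^2+\sigma_\theta^2)+\frac{\alpha_M}2\sum_b\xi_b\,\mathbb E\|e_b\|^2.$$

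Sum over $k<\mathcal K$, divide by $\alpha_m\mathcal K/2$ and insert (9). The left side of (8) is at most

$$\mathcal I_1+\mathcal I_2+\frac{\alpha_M}{\alpha_m}\Big[W+\big(2\xi_\psi H_\psi^2+3\xi_\theta Q_\theta^2H_\theta^2\big)C\mathcal E+\tfrac34\xi_\theta L_\star^2\mu^2d^2\Big].$$

The three contributions of the bracket are at most $E_p$, $E_c$ and $E_z$, respectively. ∎

In case (a), the only property of $\hat\eta$ that we used is that it lies in $\mathcal X$ and is chosen before the final exchange. The proof therefore also covers normalized or signed ascent steps, and the rule of Man *et al.* that selects the inner iterate with the smallest estimated gradient.

**Proof of Corollary 1.** We have $(1-\alpha_xz)^{2MN}\le\exp(-2z\sqrt{MN}/L_{\eta\eta})=O(1/(MN))$. Also $\alpha_x^2(N-1)^2=O(N/M)$ and $\nu^2=O(\mathcal K^{-1/2}+1/q)$. Substitute these estimates into (8). ∎

The corollary stated by Man *et al.* has no $1/q$ term. We do not claim that version. It cannot be read off from the original bound, since $\pi(M,N)\ge4B^2$ for every $M$ in case (a).

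## 5 Counterexamples

This section justifies Remark 1 and is not needed for the proof.

**Setup.** Each example has one client, one sample $x=0$, depth $t=1$ and $\mathcal X=[-1,1]$. The adversary starts at $0$, and there is no compression unless stated. We take $L_\psi=L_\theta=L$ and $\alpha_\psi=\alpha_\theta=\alpha$, with $L\alpha\le1/2$ except in the first example. Fix a smooth, compactly supported $\chi\ge0$ equal to $1$ on $[-2,2]$. The conclusions hold whichever inner iterate is selected as $\hat\eta$.

**Large parameter steps.** Let $h=-\chi(\eta)\eta^2/2$ and $S=h+\psi^2/2$. Then $\mathcal R=\psi^2/2$ and $L=1$. For $\mathcal K=1$, the left side of (8) is $(\psi^0)^2$. On the right, $\mathcal I_1\le(\psi^0)^2/\alpha$, and no other term depends on $\psi^0$. So (8) fails for every $\alpha>1$ once $\psi^0$ is large. A bound on the server gradient does not help: it does not enter (8), and $\psi^2/2$ can be made linear far beyond $\psi^0$.

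**A slow adversary.** Let $h=\chi(\eta)(\eta\sin\theta-\eta^2/2)$, $S=h$ and $\theta^0=1$. All messages are exact, both variances vanish, and $\nu=0$. Moreover, $\mathcal R=\frac12\sin^2\theta$ and $\mathcal R'(1)^2>1/5$.

Since $|g_\theta|\le|\hat\eta|\le2MN\alpha_x$, the left side of (8) tends to $\mathcal R'(1)^2$ as $\alpha_x\to0$. With $P=\pi(M,N)$, the right side does not depend on $\alpha_x$. It is arbitrarily close to $E_p$ when $\mathcal K$ is large and $\mu$ is small. This gives three failures.

- For $N=1$, we have $E_p\to0$ as $M\to\infty$. The original bound is false, even with $\nu^2$ added to $\pi$.
- For $N=2$, we can make $E_p$ arbitrarily small by overestimating $L_{\eta\eta}$ and then taking $M$ large. So $L_{\eta\eta}\le G/B$ cannot be deleted.
- For $N=2$, multiply each of the maps $h$ and $S$ by a small $\kappa$. If $K<1$ is allowed, we can take $K=O(\kappa)$, $z=L_{\eta\eta}=\kappa^2$ and $L_\star=O(\kappa^2)$. Then $G=O(\kappa^4)$, $\pi=O(\kappa^4)$ and $E_p=O(\kappa^6)$. The limiting left side exceeds $\kappa^4/5$, so $K\ge1$ cannot be deleted.

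**Compression in the inner loop.** Let $h=(\eta,0)$, $\hat h=h+(0,1/c)$ and

$$S=\chi(h_1)\big[h_1(\sin\psi-\sin(ch_2))-h_1^2/2\big].$$

Take $\psi^0=1$, $N=1$, $z=L_{\eta\eta}=1$ and $\alpha_x=1/2$. Here $\mathcal R=\frac12\sin^2\psi$, $Q_\theta=0$ and $\mathcal E=c^{-2}$. The constants $H_\psi$ and $L_\star$ do not depend on $c$.

If $v$ were exactly $\nabla_hS(\psi,\hat h)$, the state $(\eta,\psi)=(0,1)$ would never move. By Lemma 2 and continuity, any finite run converges in probability to this stationary run as $\mu\to0$ and $q\to\infty$. The left side of (8) therefore tends to $\mathcal R'(1)^2>1/5$.

With $P=\tilde\pi-\nu^2$, the right side is below $1/5$ if we first take $c$ large, then $M$ and $\mathcal K$ large, and then $\mu$ small. So $\nu^2$ cannot be deleted from case (b).

**Random directions.** For $Q\ge1$, let

$$h=(-\chi(\eta)\eta^2/2,\;Q\theta),\qquad S=h_1+Q^2\big(1-\cos(h_2/Q^2)\big)+\beta(h),$$

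where $\beta$ is a fixed, compactly supported $C^2$ function vanishing for $h_1\le0$. Then $Q_\theta=Q$ and $\mathcal R=Q^2(1-\cos(\theta/Q))$. We may take $L=L_\star=z=L_{\eta\eta}=1$, with $K$ independent of $Q$.

Set $\theta^0=0$, $\mu=1$, $\alpha=1/2$ and $N=\mathcal K=2$. The adversary stays at $0$, and $\theta^1=-Qv_2/2$. Thus the left side of (8) is $\frac12Q^2\,\mathbb E\sin^2(v_2/2)$. Since $\Lambda=\mathcal E=0$, the original right side stays bounded as $Q\to\infty$, provided that $\sigma_\theta$ does.

- Take $\beta=0$ and $q=1$. Then $H_\theta=Q^{-2}$, so (7) holds, and $\bar\sigma_\theta=0$. But $v_2\to2u_1u_2$ with $(u_1,u_2)$ uniform on the circle, so the left side diverges. Hence $\sigma_\theta$ cannot be replaced by $\bar\sigma_\theta$.
- Take $\beta=\chi(h_1)\chi(h_2)\max\{h_1,0\}^3h_2$ and $q=\lceil Q^2\rceil$. Then $\sigma_\theta\le K$. But $v_2$ tends in probability to $2\mathbb E[\max\{u_1,0\}^3u_2^2]\in(0,2)$, so the left side again diverges. Hence $Q_\theta H_\theta\le L_\star$ cannot be deleted.

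## 6 Conclusions

Once its missing conditions are supplied, the CE-VFAL inequality for $N\ge2$ follows from the bound $\|\eta-\eta^*\|\le B/z$ and one descent step. This proof also shows that the original inequality does not measure how well the adversary solves its problem. The corrected bound does, and it covers $N=1$, where the original fails.
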